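# Spectral Lines and Leakage in Fisher Best Entropy Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fisher best entropy estimate of a spectrum is the density of least Fisher information which matches its Fourier coefficients up to order $n$. We find the asymptotic form of this estimate in $L_1$ when the coefficients are exact and the spectrum consists of finitely many lines on a strictly positive $C^2$ background on the circle. Each line becomes a normal peak with width of order $n^{-3/2}$. Away from the lines the estimate carries a ripple of frequency $n$, whose wave form is a squared Mathieu function and whose amplitude does not decay. Hence, unlike Burg's estimate, it converges in measure on no arc, along no subsequence. For one line the amplitude and phase of the ripple are explicit. For several lines $t_j$ they are characterized uniquely along every sequence of orders for which the numbers $e^{int_j}$ converge.

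*AMS subject classification:* 62M15, 42A70, 30H10
*Keywords and phrases:* Spectral estimation, Fisher information, spectral lines, leakage

## 1 Introduction

Best entropy methods reconstruct a nonnegative function from finitely many moments by minimizing a convex functional over all functions having these moments. In time series analysis the moments are autocovariances, that is, Fourier coefficients of the spectral measure $\mu$. A main reason for preferring such methods to Fourier sums is their ability to resolve periodic components [6, 11]. The spectral measure of a sum of sinusoids in stationary noise has the form

$$\mu=f\,dt+\sum_{j=1}^m\eta_j\delta_{t_j},\qquad m\ge1,\quad \eta_j>0. \tag{1.1}$$

Here the *lines* $t_j$ are distinct points of $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $f$ is the *background*.

We consider the estimate $x_n$ which solves

$$(P_n)\qquad\begin{array}{ll}\text{minimize}& I(x)=\displaystyle\int_{\mathbb T} x'(t)^2/x(t)\,dt\\[2mm] \text{subject to}& x\ge0,\quad \displaystyle\int_{\mathbb T}e^{ikt}x(t)\,dt=\int_{\mathbb T}e^{ikt}\,d\mu\quad\text{for }|k|\le n.\end{array}$$

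Borwein, Lewis and Noll [5] developed the duality theory of this program on an interval, and proved that $x_n$ converges uniformly when $\mu$ has a strictly positive $C^1$ density. Noll [13] obtained rates for smoother densities, together with stability under noise. Computations are reported in [4], and results for entropies without derivatives in [3]. For a real time series, $\mu$ is even. The unique solution on $[-\pi,\pi]$ is then even, hence periodic, so the program of [5, 13] and $(P_n)$ have the same solution.

The convergence theorems of [5, 13] require the true spectrum to have finite Fisher information. We know of none which allows a line. Our question is the following: *what does the Fisher estimate make of a line, and does it still recover the background elsewhere?*

The classical estimates do recover it. If $f$ is continuous and positive, the Fejér means of (1.1) converge to $f$ locally uniformly off the lines. Burg's estimates converge to $f$ in measure, by Szegő's asymptotics for orthogonal polynomials [14, Theorem 2.4.1]. Since $I$ penalizes oscillation, one would expect at least as much from $x_n$. We show that the opposite is true.

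For continuous $f>0$ we first prove (Theorems 3.1 and 3.3) that

$$I(x_n)\sim\frac{n^3}{24\pi}\sum_{j=1}^m\frac{\eta_j^2}{f(t_j)},$$

and that the $j$th line is rendered as a normal peak of mass $\eta_j$ and variance

$$\sigma_{j,n}^2=\frac{24\pi f(t_j)}{\eta_jn^3}. \tag{1.2}$$

For positive $f\in C^2$ we then describe the whole estimate. Let $G_\sigma$ be the centred normal density of variance $\sigma^2$, wrapped onto $\mathbb T$. Along any sequence of orders for which all $e^{int_j}$ converge,

$$\Big\|\,x_n(t)-\sum_{j=1}^m\eta_jG_{\sigma_{j,n}}(t-t_j)-f(t)\,U\big(B(e^{it}),nt\big)^2\,\Big\|_1\to0 \tag{1.3}$$

(Theorem 5.4). Here $U(b,\cdot)$ is the periodic ground state of Mathieu's equation with parameter $b$, and $B$ is a uniquely determined holomorphic function in the unit disc. As $B\neq0$ almost everywhere on the circle, the oscillation in (1.3) persists on every arc (Corollary 4.5).

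For a single line of mass $\eta$ at $0$, no subsequence is needed, and $b(t)=|B(e^{it})|$ solves the scalar equation

$$b(t)\,r(b(t))=\frac{\eta^2}{256\pi^2f(0)f(t)\sin^2(t/2)}, \tag{1.4}$$

where $r(b)$ is the first Fourier coefficient of $U(b,\cdot)^2$. The phase is explicit as well (Corollary 5.5).

The informal reason for the ripple is that it pays for itself. It costs Fisher information of order $n^2$. But it allows the peak, which costs order $n^3$, to widen by a fraction of order $1/n$.

Several ingredients of the proofs are known. Our lower bound for $I(x_n)$ is a trigonometric case of the moment bounds of Fintushal [8] and Jarrett [10]. Mathieu functions solve the problem with a single trigonometric moment, as is known in quantum optics [9]. We reach the terms of order $n^2$ through a Pohozaev identity, as Bethuel, Brezis and Hélein [2] do for vortices. The limit is identified by oscillating test functions (cf. [1]) and Minty's monotonicity argument [12]. A primal and a dual function with rational product also occur in extremal problems in Hardy spaces [7, Ch. 8].

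Section 2 contains the duality results, and Section 3 treats the peaks. Section 4 proves (1.3) along subsequences. Section 5 determines the phase of the ripple at each line and deduces that the limit is unique.

## 2 Duality

Integrals are taken over $\mathbb T$. We read $I(x)$ as $4\int((\sqrt x)')^2$ if $\sqrt x\in W^{1,2}(\mathbb T)$, and as $+\infty$ otherwise. This functional is convex and positively homogeneous. Let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n$, and let $I_n(\mu)$ be the value of $(P_n)$. We call a function $p$ *admissible* if

$$\int(u'^2+pu^2)\ge0\qquad\text{for all real }u\in W^{1,2}(\mathbb T).$$

Equivalently, $I(x)\ge-4\int px$ for all densities $x$. Therefore

$$I_n(\mu')\ge-4\int p\,d\mu'\quad\text{for all measures }\mu'\ge0\text{ and all admissible }p\in\mathcal T_n. \tag{2.1}$$

The next result is the periodic form of [13, Theorem 2.1].

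**Proposition 2.1** *Let $f$ be continuous and positive, and let $n\ge0$. Then $(P_n)$ has a unique solution $x_n=y_n^2$, with $y_n$ smooth and positive. The function $p_n=y_n''/y_n$ is an admissible element of $\mathcal T_n$, and $I_n(\mu)=-4\int p_n\,d\mu$.*

**Proof.** The moment vectors of smooth positive densities form a convex set. Its closure contains the moment vector of every positive measure, in particular that of $\mu+q\,dt$ for small $q\in\mathcal T_n$. So the convex function $I_n$ is finite near the moment vector of $\mu$, and has a subgradient $-4p_n\in\mathcal T_n$ there:

$$I(x)+4\int p_nx\ \ge\ I_n(\mu)+4\int p_n\,d\mu\qquad\text{for all }x\ge0 .$$

By homogeneity, $p_n$ is admissible and the right side is at most $0$. It equals $0$ by (2.1).

A minimizer exists because $W^{1,2}$ embeds compactly in $C(\mathbb T)$. The square root of any minimizer is a null vector of the nonnegative form $\int(u'^2+p_nu^2)$. It is thus a ground state of $-d^2/dt^2+p_n$, so it is smooth, positive and determined by its mass. □

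Put $v_n=y_n'/y_n$. Then $v_n'+v_n^2=p_n$, which is the Riccati equation of [5, 13] up to scaling. We have $x_n''=2y_n'^2+2p_nx_n$ and $x_n'''=4p_nx_n'+2p_n'x_n$. For smooth periodic $\phi$, integration by parts gives

$$\int\phi p_nx_n=-\int\phi y_n'^2+\tfrac12\int\phi''x_n, \tag{2.2}$$

$$\int(2\phi'p_n+\phi p_n')\,x_n=\tfrac12\int\phi'''x_n. \tag{2.3}$$

If $w$ is smooth and periodic and $q=w'+w^2$, then $((v_n-w)x_n)'=(p_n-q)x_n+(v_n-w)^2x_n$. Hence

$$\int\phi(v_n-w)^2x_n=\int\phi(q-p_n)x_n-\int\phi'(v_n-w)x_n. \tag{2.4}$$

**Lemma 2.2** *Let $n\ge1$. Let $L$ be a linear functional on $\mathcal T_n$ such that $|L(q)|\le C_0\|q\|_1$ for all $q$, and $L(q)\ge\delta\|q\|_1$ for $q\ge0$, where $\delta>0$. Then*

$$L(p)\ge\tfrac\delta2\|p\|_1-Cn^2$$

*for all admissible $p\in\mathcal T_n$, with $C$ depending only on $\delta$ and $C_0$.*

**Proof.** Subadditivity of $I$ gives $I(G_\sigma)\le\sigma^{-2}$. So $q=p*G_\sigma+1/(4\sigma^2)$ is a nonnegative element of $\mathcal T_n$. By Taylor's formula and Bernstein's inequality,

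$$\|q-p\|_1\le\tfrac12\sigma^2n^2\|p\|_1+\pi/(2\sigma^2).$$

Also $L(p)\ge\delta\|p\|_1-(\delta+C_0)\|q-p\|_1$. Take $\sigma^2n^2=\delta/(\delta+C_0)$. □

### Notation

We write $\hat g(k)=\frac1{2\pi}\int e^{-ikt}g$, and likewise for measures. We put

$$\kappa_j=\frac{\eta_j^2}{96\pi f(t_j)},\qquad \nu_n=x_n\,dt-\mu,\qquad \omega(t)=\prod_{j=1}^m\big(1-\cos(t-t_j)\big).$$

Thus $\nu_n$ annihilates $\mathcal T_n$, and $x_n\,dt\to\mu$ weakly. The letters $c,C$ denote positive constants independent of $n$.

Holomorphic functions in the disc are identified with their boundary values at $z=e^{it}$. Let $z_j=e^{it_j}$ and $\Omega(z)=\prod_j(z-z_j)^2$, so that $\omega$ is a constant multiple of $z^{-m}\Omega$. The Hardy spaces are denoted by $\mathcal H^p$. The facts we use about them are in [7], and those about trigonometric polynomials are in [15].

## 3 The Peaks

In this section $f$ is only assumed continuous and positive. Let

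$$k_n(t)=\frac1\pi\sum_{1\le l\le n/2}l\sin lt .$$

Then $\int Pk_n=P'(0)$ for trigonometric polynomials $P$ of degree at most $n/2$, and

$$\|k_n\|_2^2=k_n'(0)\sim\frac{n^3}{24\pi}.$$

Summation by parts shows that $k_n=O(n)$ and $k_n'=O(n^2)$ outside any neighbourhood of $0$. In particular, $k_n^2/\|k_n\|_2^2$ is an approximate identity.

**Theorem 3.1** *If $f$ is continuous and positive, then $n^{-3}I_n(\mu)\to4\sum_j\kappa_j$.*

**Proof.** For the lower bound put

$$w_n(t)=-\sum_j\frac{\eta_j}{2f(t_j)}k_n(t-t_j),\qquad q_n=w_n'+w_n^2\in\mathcal T_n .$$

The polynomial $q_n$ is admissible, because $\int(u'^2+q_nu^2)=\int(u'-w_nu)^2$. We have

$$w_n(t_j)=O(n),\qquad \eta_jw_n'(t_j)\sim-2\kappa_jn^3,\qquad\int w_n^2f\sim n^3\sum_j\kappa_j, \tag{3.1}$$

and $\|w_n'\|_1\le n\|w_n\|_1=O(n^{5/2})$. Therefore

$$\int q_n\,d\mu\sim-n^3\sum_j\kappa_j, \tag{3.2}$$

and (2.1) gives the lower bound.

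For the upper bound we may take $n$ even, since $I_n$ increases with $n$. Fix $0<\theta<1$ and a large constant $K$. Let $\Gamma_j$ be $G_\sigma(\cdot-t_j)$ with $\sigma^2=\theta\sigma_{j,n}^2$, and put

$$L(q)=\int q\,d\mu-\sum_j\Big(\eta_j-\frac Kn\Big)\int q\,\Gamma_j,\qquad q\in\mathcal T_n .$$

Taylor's formula and the bounds $\|q^{(l)}\|_\infty\le Cn^{l+1}\|q\|_1$ give

$$L(q)=\int qf+\sum_j\Big(\frac Knq(t_j)-\frac\theta2\eta_j\sigma_{j,n}^2q''(t_j)\Big)+O(n^{-1})\|q\|_1 .$$

In particular $|L(q)|\le C_0\|q\|_1$.

Now let $q\ge0$. By the Fejér–Riesz theorem, $q=|P|^2$ with $P$ of degree at most $n/2$. Then $\frac12q''=|P'|^2+\operatorname{Re}(P''\bar P)$. The Gram matrix of the $m$ functions

$$\sqrt{f(t_j)/f}\;\,k_n(\cdot-t_j)/\|k_n\|_2$$

tends to the identity. Pairing them with $\sqrt fP$ and using (1.2), we obtain, uniformly in $P$,

$$\sum_j\eta_j\sigma_{j,n}^2|P'(t_j)|^2\le(1+o(1))\int qf .$$

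Since $\|P''\|_\infty\le Cn^{5/2}\|P\|_2$, there is $C_1$, independent of $K$, with

$$\eta_j\sigma_{j,n}^2|P''(t_j)P(t_j)|\le C_1n^{-1/2}\|P\|_2|P(t_j)|\le\frac Knq(t_j)+\frac{C_1^2}{4K}\|q\|_1 .$$

Thus

$$L(q)\ge\Big((1-\theta)\min f-\frac{mC_1^2}{4K}-o(1)\Big)\|q\|_1 .$$

For large $K$ and $n$, Lemma 2.2 applies and gives $L(p_n)\ge-Cn^2$. By admissibility of $p_n$,

$$I_n(\mu)=-4\int p_n\,d\mu\le Cn^2+\sum_j\eta_jI(\Gamma_j)\le Cn^2+\frac{4n^3}\theta\sum_j\kappa_j .$$

Let $n\to\infty$ and then $\theta\to1$. □

**Corollary 3.2** *For every continuous $g$,*

$$n^{-3}\eta_jp_n(t_j)\to-2\kappa_j,\qquad n^{-3}\int p_ng\to\sum_j\kappa_j\frac{g(t_j)}{f(t_j)} .$$

**Proof.** Let $\tau=g\,dt+\sum_j a_j\delta_{t_j}$ be real. For small $|s|$, (2.1) gives

$$I_n(\mu+s\tau)-I_n(\mu)\ge-4s\int p_n\,d\tau .$$

Apply Theorem 3.1 to both measures, and let $s\to0$ from either side. This shows that $-n^{-3}\int p_n\,d\tau$ tends to

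$$\frac d{ds}\Big|_{s=0}\sum_j\frac{(\eta_j+sa_j)^2}{96\pi(f+sg)(t_j)}=\sum_j\kappa_j\Big(\frac{2a_j}{\eta_j}-\frac{g(t_j)}{f(t_j)}\Big).\qquad\square$$

**Theorem 3.3** *If $f$ is continuous and positive, then, locally uniformly in $s\in\mathbb R$,*

$$\sigma_{j,n}\,x_n(t_j+\sigma_{j,n}s)\to\frac{\eta_j}{\sqrt{2\pi}}\,e^{-s^2/2}.$$

**Proof.** Write $\sigma=\sigma_{j,n}$ and $Y_n(s)=\sqrt\sigma\,y_n(t_j+\sigma s)$. By (2.4), (3.2) and Theorem 3.1,

$$\int(v_n-w_n)^2x_n=\int(q_n-p_n)\,d\mu=o(n^3).$$

Hence $Y_n'-\sigma w_n(t_j+\sigma s)Y_n\to0$ in $L_2$ on bounded intervals. From (3.1) and $\|w_n''\|_\infty=O(n^4)$ we get $\sigma w_n(t_j+\sigma s)\to-s/2$ locally uniformly. So $(Y_n)$ is locally bounded in $W^{1,2}$, and every limit point is a multiple of $e^{-s^2/4}$. It remains to show that its square has mass $\eta_j$.

The same bounds on $w_n$ give a constant $c$ such that, for large $n$,

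$$|w_n(t)|\ge cn^3|t-t_j|\qquad\text{when }\sigma\le|t-t_j|\le c/n .$$

Since $\int w_n^2x_n=\int w_n^2\,d\mu=O(n^3)$, the mass of $x_n$ in $\{S\sigma\le|t-t_j|\le c/n\}$ is at most $C/S^2$ for $S\ge1$.

Let $A_n$ and $M_n$ be the masses of $x_n$ within distance $c/n$ and $\varepsilon$ of $t_j$. Let $F_n\in\mathcal T_n$ be the Fejér kernel, normalized by $F_n(0)=1$. Then $0\le F_n\le1$, and $F_n\le1-c'$ for $c/n\le|t|\le\pi$, with some $c'>0$. Also $F_n\to0$ uniformly for $\varepsilon\le|t|\le\pi$. Therefore

$$\eta_j\le\int F_n(t-t_j)x_n(t)\,dt\le c'A_n+(1-c')M_n+o(1).$$

As $A_n\le M_n\to\eta_j+O(\varepsilon)$ and $\varepsilon$ is arbitrary, $A_n\to\eta_j$. □

## 4 The Ripple

From now on $f$ is positive and of class $C^2$.

Let $\langle\cdot\rangle$ denote the mean over $\theta\in\mathbb T$. For $b\in\mathbb C$ put

$$e(b)=\max\big\{\langle2\operatorname{Re}(be^{-i\theta})u^2-u'^2\rangle:\ \langle u^2\rangle=1\big\}.$$

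The positive maximizer $U(b,\theta)$ is a simple ground state. It is therefore unique and smooth in $(b,\theta)$, and it solves Mathieu's equation

$$U_{\theta\theta}=\big(e(b)-2\operatorname{Re}(be^{-i\theta})\big)U. \tag{4.1}$$

We have $U(b,\theta)=U(|b|,\theta-\arg b)$. For real $b$, $U(b,\theta)=\sqrt2\,\mathrm{ce}_0(\theta/2,-4b)$ in the usual notation. Put

$$\alpha(b)=\langle U(b,\cdot)^2e^{-i\theta}\rangle=r(|b|)\,e^{-i\arg b},\qquad\text{where } r(s)=\langle U(s,\cdot)^2\cos\theta\rangle .$$

**Lemma 4.1**

*(a) $\operatorname{Re}[(b-\tilde b)(\alpha(b)-\alpha(\tilde b))]>0$ for $b\ne\tilde b$. In particular $r$ increases strictly from $r(0)=0$.*

*(b) $0<1-r(s)\le1/(2\sqrt s)$ for $s>0$, and $U(b,\theta)^2\le1+4\pi|b|^{1/4}$.*

**Proof.** By (4.1), $U(\tilde b,\cdot)$ is not the maximizer for $b\neq\tilde b$. Hence

$$e(b)>e(\tilde b)+2\operatorname{Re}((b-\tilde b)\alpha(\tilde b)).$$

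Adding the symmetric inequality gives (a).

The choice $u^2=2\pi G_\sigma$ with $\sigma^2=1/(2\sqrt s)$ gives $e(s)\ge2s-\sqrt s$. Since $e(s)=2sr(s)-\langle U_\theta^2\rangle$, this means

$$2s(1-r(s))+\langle U_\theta^2\rangle\le\sqrt s .$$

Together with $\max U^2\le1+\int|2UU_\theta|$, this proves (b). □

For $\lambda\in\mathbb R^m$ with $\sum_j\lambda_j=0$, consider the rational function

$$R_\lambda(z)=-\sum_{k\ge1}z^k\sum_j\Big(\frac{3\kappa_jk}{2\pi}+2i\lambda_j\Big)e^{-ikt_j}. \tag{4.2}$$

It is real on the circle, where

$$R_\lambda(e^{it})=\sum_j\Big(\frac{3\kappa_j}{8\pi\sin^2\frac{t-t_j}2}+\lambda_j\cot\frac{t-t_j}2\Big).$$

**Definition 4.2** A *ripple pair* for $\mu$ is a pair $(B,H)$ of holomorphic functions in the disc such that

1. $\Omega B\in\mathcal H^1$, $H\in\mathcal H^\infty$ and $H(0)=0$;
2. $BH=R_\lambda$ for some $\lambda$;
3. $H=f\,\alpha(B)$ almost everywhere on the circle.

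For such a pair,

$$f\,|B|\,r(|B|)=R_\lambda\qquad\text{a.e.} \tag{4.3}$$

Thus $B\ne0$ almost everywhere, and $B$ is essentially bounded on compact sets free of lines. Near a line, with $s=t-t_j$, (4.3) shows that $|B|$ is of exact order $s^{-2}$. Lemma 4.1(b) and $B=R_\lambda\bar H/|H|^2$ then give

$$|H|=f(t_j)+O(|s|),\qquad B=\rho_js^{-2}\bar H+O(|s|^{-1}),\qquad\rho_j=\frac{3\kappa_j}{2\pi f(t_j)^2}. \tag{4.4}$$

We shall obtain $B$ and $H$ from the Fourier coefficients on the two sides of the cut-off frequency. Put

$$b_{l,n}=-n^{-2}\hat p_n(l-n)\quad(l\ge0),\qquad h_{l,n}=\hat\nu_n(n+l)\quad(l\ge1),\qquad d_{k,n}=\sum_{l=0}^{k-1}b_{l,n}h_{k-l,n}.$$

The $h_{l,n}$ are bounded. Since $\nu_n$ annihilates $\mathcal T_n$, we have $\int e^{-ikt}p_n\,d\nu_n=-2\pi n^2d_{k,n}$ for $k\ge0$. So for a real trigonometric polynomial $\phi$,

$$-n^{-2}\int\phi p_n\,d\nu_n=4\pi\operatorname{Re}\sum_{k\ge1}\hat\phi(-k)\,d_{k,n}. \tag{4.5}$$

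This identity holds for any element of $\mathcal T_n$ paired with any real measure annihilating $\mathcal T_n$.

**Lemma 4.3** *We have*

$$\int\omega|p_n|+\int\omega y_n'^2=O(n^2),\qquad b_{l,n}=O(1)\quad\text{for each }l. \tag{4.6}$$

*There is a bounded sequence $\lambda^n\in\mathbb R^m$, with $\sum_j\lambda^n_j=0$, such that for each $k$ the number $d_{k,n}$ differs by $o(1)$ from the $k$th Taylor coefficient of $R_{\lambda^n}$. For real trigonometric polynomials $\phi$ divisible by $\omega$,*

$$n^{-2}\int\phi\,(y_n'^2+p_nf)=2\int\phi R_{\lambda^n}+o(1). \tag{4.7}$$

**Proof.** The square root of a nonnegative $C^2$ function on $\mathbb T$ is Lipschitz. Admissibility therefore gives

$$\int\omega p_nu^2\ge-\int((\sqrt\omega\,u)')^2\ge-C\int(u'^2+u^2).$$

So $1+\omega p_n/C\in\mathcal T_{n+m}$ is admissible. Lemma 2.2 with $L(q)=\int qf$ yields

$$\|\omega p_n\|_1\le C\Big(\Big|\int\omega p_nf\Big|+n^2\Big). \tag{4.8}$$

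The lowest Fourier coefficients of $\omega p_n$ are obtained from those of $p_n$ by a triangular system which does not depend on $n$ and has diagonal $\hat\omega(-m)\ne0$. Hence

$$|b_{l,n}|\le C_l\,n^{-2}\|\omega p_n\|_1. \tag{4.9}$$

By Corollary 3.2, $\int\omega p_nf=o(n^3)$. As a first estimate we thus have $b_{l,n}=o(n)$.

We now use (2.3) with $\phi=e^{-ikt}$, $k\ge0$, and split $x_n\,dt=\nu_n+\mu$. The first part is

$$\int(2\phi'p_n+\phi p_n')\,d\nu_n=2\pi in^3\sum_{l=0}^{k-1}\Big(1+\frac{2k-l}n\Big)b_{l,n}h_{k-l,n}=2\pi in^3\big(d_{k,n}+o(1)\big).$$

In the second part, $\int(2\phi'p_n+\phi p_n')f=\int p_n(\phi'f-\phi f')$. So Corollary 3.2 gives

$$n^{-3}\int(2\phi'p_n+\phi p_n')\,d\mu=\sum_j\big(-3\kappa_j\phi'(t_j)+\gamma_{j,n}\phi(t_j)\big)+o(1),$$

where $\gamma_{j,n}=n^{-3}\eta_jp_n'(t_j)-\kappa_jf'(t_j)/f(t_j)$ is real. The right side of (2.3) is $O(1)$. Consequently

$$d_{k,n}=\frac1{2\pi}\sum_j(-3\kappa_jk+i\gamma_{j,n})e^{-ikt_j}+o(1).$$

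The case $k=0$ shows that $\sum_j\gamma_{j,n}\to0$. Let $\lambda^n$ be the vector $(-\gamma_{j,n}/4\pi)_j$ with its mean subtracted. Comparison with (4.2) proves the assertion on $d_{k,n}$.

If $\omega$ divides $\phi$, then $\phi R_{\lambda^n}$ is a Laurent polynomial, and its integral is $2\pi$ times its constant term. So the right side of (4.5) is $2\int\phi R_{\lambda^n}+o(1)$. Since $\phi$ vanishes at the lines, (2.2) shows that the left side is $n^{-2}\int\phi(p_nf+y_n'^2)+o(1)$. This proves (4.7).

For $\phi\ge0$, admissibility gives $\int\phi p_nf\ge-\int((\sqrt{\phi f})')^2$. So the left side of (4.7) is at least $-o(1)$. Suppose that $|\lambda^n|\to\infty$ and $\lambda^n/|\lambda^n|\to\lambda$ along a subsequence. Then

$$\int\omega\chi\sum_j\lambda_j\cot\frac{t-t_j}2\ \ge\ 0$$

for all trigonometric polynomials $\chi\ge0$. This is impossible, because the sum changes sign at a pole. Hence $(\lambda^n)$ is bounded.

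Finally, (4.7) with $\phi=\omega$ shows that $\int\omega y_n'^2$ and $\int\omega p_nf$ have a sum of size $O(n^2)$. Both are bounded below, so both are $O(n^2)$. Now (4.8) and (4.9) give (4.6). □

Call a sequence of orders $n\to\infty$ *regular* if $\lambda^n$ and all $b_{l,n}$, $h_{l,n}$ converge along it, with limits $\lambda$, $b_l$, $h_l$. By Lemma 4.3, every sequence has a regular subsequence. We then put

$$B(z)=\sum_{l\ge0}b_lz^l,\qquad H(z)=\sum_{l\ge1}h_lz^l .$$

**Proposition 4.4** *Along a regular sequence, $(B,H)$ is a ripple pair and (1.3) holds.*

**Proof.** *Step 1: weak limits.* The measures $e^{-int}\nu_n$ and $-n^{-2}\Omega e^{int}p_n\,dt$ have bounded total variation. Their Fourier coefficients of negative index tend to $0$, and the others tend to the Taylor coefficients of $H$ and of $\Omega B$. By the theorem of F. and M. Riesz, $H$ and $\Omega B$ belong to $\mathcal H^1$ and are the densities of the weak limits.

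For continuous $\chi$ vanishing near the lines, we obtain

$$\int\chi x_ne^{-int}\to\int\chi H,\qquad n^{-2}\int\chi p_ne^{int}\to-\int\chi B,\qquad n^{-2}\int\chi p_ne^{iknt}\to0\quad(|k|\ge2). \tag{4.10}$$

The last limit follows from (4.6) and $p_n\in\mathcal T_n$, on approximating $\chi/\omega$ by trigonometric polynomials. The first limit and $\int|\chi|x_n\to\int|\chi|f$ give $|H|\le f$. Lemma 4.3 gives $BH=R_\lambda$. By (4.6) and uniform approximation, (4.7) extends to

$$n^{-2}\int\chi(y_n'^2+p_nf)\to2\int\chi BH. \tag{4.11}$$

*Step 2: an inequality.* Let $\phi=\chi^2$, with $\chi$ smooth, real and zero near the lines. Let $\beta:\mathbb T\to\mathbb C$ be smooth, and put

$$u_n(t)=U(\beta(t),nt),\qquad w=u_n'/u_n,\qquad D_n=\int\phi(v_n-w)^2x_n .$$

Then $w=O(n)$, and by (4.1)

$$w'+w^2=u_n''/u_n=n^2\big(e(\beta)-2\operatorname{Re}(\beta e^{-int})\big)+O(n).$$

Expanding the square and integrating by parts gives $D_n=\int\phi y_n'^2+\int\phi(w'+w^2)x_n+\int\phi'wx_n$. By (4.10),

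$$n^{-2}D_n=n^{-2}\int\phi y_n'^2+\int\phi\big(fe(\beta)-2\operatorname{Re}(\beta H)\big)+o(1). \tag{4.12}$$

Next we test the admissibility of $p_n$ with $Y=\chi\sqrt f\,u_n$. We have

$$u_n^2=1+2\operatorname{Re}\big(\alpha(\beta)e^{int}\big)+\sum_{|k|\ge2}a_k(t)e^{iknt},$$

with continuous $a_k$ independent of $n$ and $\sum\|a_k\|_\infty<\infty$. Since $\int Y'^2=-\int\phi fu_nu_n''+O(n)$,

$$n^{-2}\int Y'^2\to\int\phi f\big(2\operatorname{Re}(\beta\alpha(\beta))-e(\beta)\big).$$

By (4.6) and (4.10),

$$n^{-2}\int p_nY^2=n^{-2}\int\phi p_nf-2\operatorname{Re}\int\phi fB\alpha(\beta)+o(1).$$

Add the nonnegative quantity $n^{-2}\int(Y'^2+p_nY^2)$ to the right side of (4.12), and use (4.11). This gives

$$0\le\limsup n^{-2}D_n\le2\operatorname{Re}\int\phi\,(B-\beta)\big(H-f\alpha(\beta)\big). \tag{4.13}$$

*Step 3: the relation between $B$ and $H$.* Apply (4.13) to constants $\beta$ from a countable dense set. As $\chi$ is arbitrary and $\alpha$ is continuous, for almost every $t$ we get

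$$\operatorname{Re}[(B-\beta)(H-f\alpha(\beta))]\ge0\qquad\text{for all }\beta\in\mathbb C .$$

Take $\beta=B(e^{it})-s\xi$, divide by $s$ and let $s\downarrow0$. Then $\operatorname{Re}[\xi(H-f\alpha(B))]\ge0$ for all $\xi\in\mathbb C$, so $H=f\alpha(B)$. Thus $(B,H)$ is a ripple pair.

*Step 4: convergence off the lines.* Fix $\chi$, and let $M$ bound $|B|$ on its support. Given $0<\varepsilon<1$, choose a smooth $\beta$ with $|\beta|\le M$ and $\int\phi|B-\beta|\le\varepsilon^2$. In this step $C$ does not depend on $\varepsilon$.

By (4.13), $D_n\le C\varepsilon^2n^2$ for large $n$. The function $Z_n=\phi x_n/u_n^2$ satisfies

$$Z_n'=\big(\phi'+2\phi(v_n-w)\big)x_n/u_n^2 .$$

By the Cauchy–Schwarz inequality, $\|Z_n'\|_1\le C\varepsilon n$ for large $n$.

Let $J_n\in\mathcal T_{n-1}$ be a Jackson kernel, so that $J_n\ge0$, $\int J_n=1$ and $\int_{-\pi}^\pi|s|J_n(s)\,ds\le C/n$. In

$$\big((\phi x_n)*J_n\big)(t)=\int Z_n(t-s)\,U\big(\beta(t-s),n(t-s)\big)^2J_n(s)\,ds,$$

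replace $Z_n(t-s)$ by $Z_n(t)$ and $\beta(t-s)$ by $\beta(t)$. The error in $L_1$ is at most $C\varepsilon+o(1)$. The resulting integral equals $Z_n(t)$, because $J_n$ has degree less than $n$ and $\langle U^2\rangle=1$.

On the other hand $x_n*J_n=\mu*J_n$, so in $L_1$

$$(\phi x_n)*J_n=\phi\,(\mu*J_n)+o(1)\to\phi f .$$

Hence $\limsup\|Z_n-\phi f\|_1\le C\varepsilon$. Multiply by $u_n^2$, and use that $U^2$ is bounded and Lipschitz for $|b|\le M$. Letting $\varepsilon\to0$, we get

$$\int\phi\,\big|x_n-fU(B,nt)^2\big|\to0 .$$

*Step 5: the neighbourhoods of the lines.* The mass of $x_n$ within distance $\varepsilon$ of $t_j$ tends to $\eta_j+O(\varepsilon)$. By Theorem 3.3,

$$\int\min\big(x_n,\ \eta_jG_{\sigma_{j,n}}(\cdot-t_j)\big)\to\eta_j .$$

So on this neighbourhood the two functions differ in $L_1$ by $O(\varepsilon)+o(1)$. By Lemma 4.1(b) and (4.4), $U(B,nt)^2\le C|t-t_j|^{-1/2}$ there, which contributes $O(\sqrt\varepsilon)$. With Step 4 this proves (1.3). □

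**Corollary 4.5** *Let $\mu$ be given by (1.1), with $f\in C^2$ positive. Then no subsequence of $(x_n)$ converges in measure on any arc of positive length.*

**Proof.** Suppose that one does. We may assume that the subsequence is regular and that the arc $J$ is compact and free of lines. By (1.3), $x_n$ is within $o(1)$ in $L_1(J)$ of a uniformly bounded sequence. It is thus uniformly integrable on $J$, and converges in $L_1(J)$. The Riemann–Lebesgue lemma and (4.10) give $H=0$ on $J$. This contradicts $BH=R_\lambda$, since $R_\lambda$ is a nonzero rational function. □

## 5 The Phase of the Ripple

We next find the value of $H$ at each line. We do so first for one line in white noise, where a sign can be computed exactly for every $n$. The general case then follows by a local comparison.

Suppose that $m=1$, $t_1=0$ and $\eta_1=\eta$. Then $\lambda=0$, and (4.3) is equation (1.4). Let $b(t)>0$ be its solution, and put

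$$u(t)=\log\frac{f(t)\,r(b(t))}{f(0)},\qquad\vartheta(t)=\frac1{2\pi}\,\mathrm{p.v.}\!\int u(s)\Big(\cot\frac{t-s}2+\cot\frac s2\Big)ds. \tag{5.1}$$

The function $u$ is bounded, and $u(t)=O(|t|)$ by Lemma 4.1(b).

**Lemma 5.1** *For a single line at $0$, every ripple pair satisfies $|B|=b$ and*

$$H(e^{it})=\xi f(0)\,e^{it}e^{u(t)+i\vartheta(t)},\qquad \frac{H-\xi f(0)}{1-z}\in L_2,$$

*with a constant $\xi$ of modulus $1$. If $f$ is constant, then $\xi=H'(0)/|H'(0)|$.*

**Proof.** The product of the $\mathcal H^1$ functions $(1-z)^2B$ and $H/z$ is a nonzero constant. So $H/z$ is outer, with modulus $f(0)e^u$.

Write $u=(1-e^{it})g$ with $g\in L_\infty$, and put

$$F(z)=2(1-z)\sum_{k\ge0}\hat g(k)z^k .$$

Since $\hat u(k)=\hat g(k)-\hat g(k-1)$, we have

$$F(z)=\hat u(0)+2\sum_{k\ge1}\hat u(k)z^k+\big(\hat g(0)+\hat g(-1)\big),\qquad \hat g(0)+\hat g(-1)=\frac i{2\pi}\int u(s)\cot\frac s2\,ds .$$

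Thus $F=u+i\vartheta$ on the circle, and $H=\xi f(0)ze^F$ with $|\xi|=1$. As $F/(1-z)\in L_2$ and $|e^F-1|\le C|F|$, the $L_2$ assertion follows. If $f$ is constant, then $u$ is even and $F(0)$ is real. □

**Lemma 5.2** *Let $\mu=a\,dt+\eta\delta_0$ with $a,\eta>0$. Then $h_{1,n}<0$ for every $n\ge0$. Hence $\xi=-1$ along every regular sequence.*

**Proof.** By uniqueness, $x_n$ and $p_n$ are even. So $h_{1,n}$ and $\hat p_n(n)$ are real. For $n\ge1$ put $T=2\pi\hat p_n(n)h_{1,n}$. Only the frequencies $\pm(n+1)$ contribute to the integrals

$$\int p_n\cos t\,d\nu_n=T,\qquad\int p_n'\sin t\,d\nu_n=nT .$$

Moreover,

$$\int(2p_n\cos t+p_n'\sin t)\,d\mu=2\eta p_n(0)+a\int p_n\cos t=\eta p_n(0)+\int p_nx_n\cos t-T .$$

Thus (2.3) with $\phi=\sin t$ reads

$$(n+1)T+\eta p_n(0)+\int p_nx_n\cos t=-\tfrac12\int x_n\cos t .$$

Now use (2.2) with $\phi=\cos t$, together with

$$\eta p_n(0)=\int p_n\,d\mu-a\int p_n=-\int y_n'^2-a\int v_n^2 .$$

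The result is

$$(n+1)T=\int(1+\cos t)\,y_n'^2+a\int v_n^2>0,$$

since $x_n$ is not constant. So $\hat p_n(n)$ and $h_{1,n}$ are nonzero and have the same sign for $n\ge1$.

For $n\ge0$, admissibility of $p_{n+1}$ gives

$$4\pi\,\hat p_{n+1}(n+1)\,h_{1,n}=\int p_{n+1}\,d\nu_n\ge\tfrac14\big(I_{n+1}(\mu)-I_n(\mu)\big)\ge0 .$$

Hence $h_{1,n}<0$ implies $\hat p_{n+1}(n+1)<0$, and so $h_{1,n+1}<0$. The induction starts with $h_{1,0}=-\eta/2\pi$. The last assertion follows from Lemma 5.1, as $H'(0)=\lim h_{1,n}$ is nonzero. □

We return to a general measure (1.1).

**Lemma 5.3** *If $e^{int_j}\to\zeta_j$ along a regular sequence, then*

$$\frac{H+f(t_j)\bar\zeta_j}{z-z_j}\in L_2(\mathbb T). \tag{5.2}$$

**Proof.** The rotation which moves $t_j$ to $0$ replaces $H(z)$ by $\zeta_jH(z_jz)$. So we may assume $t_j=0$ and $\zeta_j=1$.

Let $\tilde\mu=f(0)\,dt+\eta_j\delta_0$, and mark all objects belonging to $\tilde\mu$ by a tilde. Pass to a subsequence which is also regular for $\tilde\mu$. By Lemmas 5.1 and 5.2, it suffices to prove that $(H-\tilde H)/t$ is square integrable near $0$.

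Put

$$\phi=\prod_{i\ne j}\frac{1-\cos(t-t_i)}{1-\cos t_i},\qquad\tilde\phi=\phi\cdot\Big(1+\frac{f'(0)}{2f(0)}\sin t\Big)^2 .$$

These are nonnegative trigonometric polynomials, equal to $1$ at $0$. The point masses cancel in $\phi\mu-\tilde\phi\tilde\mu$. Since $f\in C^2$, this measure is $g\,dt$ with $|g|\le C\omega$. By (4.6), applied to $\mu$ and to $\tilde\mu$,

$$\int|g|\,(|p_n|+|\tilde p_n|)=O(n^2).$$

Let

$$\mathcal E_n=(v_n-\tilde v_n)^2(\phi x_n+\tilde\phi\tilde x_n),\qquad E_n=\int\mathcal E_n .$$

For a real trigonometric polynomial $\chi$, apply (2.4) to $x_n$ with $w=\tilde v_n$ and weight $\chi\phi$. Apply it also to $\tilde x_n$ with $w=v_n$ and weight $\chi\tilde\phi$. We have $|(\chi\phi)'|\le C_\chi\sqrt\phi$, and likewise for $\tilde\phi$. Adding the two identities gives

$$\int\chi\mathcal E_n=\int\chi(\tilde p_n-p_n)\,(\phi\,d\nu_n-\tilde\phi\,d\tilde\nu_n)+\int\chi(\tilde p_n-p_n)g+O_\chi(\sqrt{E_n}). \tag{5.3}$$

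By (4.5), applied to each of its four terms, and by (4.6), the first integral on the right is $O_\chi(n^2)$. Taking $\chi=1$ we conclude that $E_n=O(n^2)$.

Now let $\chi$ be divisible by $\omega$, with $0\le\chi\le1$. Up to a power of $z$, the products of $\chi B$ or $\chi\tilde B$ with $\phi H$ or $\tilde\phi\tilde H$ lie in $\mathcal H^1$. Their integrals can therefore be read off from their Laurent series. So (4.5) shows that $n^{-2}$ times the first integral on the right of (5.3) tends to $2\int\chi W$, where

$$W=\operatorname{Re}\big[(B-\tilde B)(\phi H-\tilde\phi\tilde H)\big],\qquad\omega W\in L_1 .$$

It follows from (5.3) that $\int\chi W\le C$, with $C$ independent of $\chi$.

Let $A$ be a measurable set at positive distance from the lines. The Fejér means of $1_A/\omega$ converge boundedly almost everywhere. Multiplied by $\omega$, they lie between $0$ and $1+o(1)$. Hence $\int_AW\le C$, and so the positive part of $W$ is integrable.

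Both pairs satisfy (4.4) at $0$ with the same $\rho_j$. Therefore, near $0$,

$$W=\frac{\rho_j}{t^2}\operatorname{Re}\Big[\big(\overline{H-\tilde H}+O(|t|)\big)\big(H-\tilde H+O(|t|)\big)\Big]\ge\frac{\rho_j}{2t^2}|H-\tilde H|^2-C .$$

This proves the lemma. □

**Theorem 5.4** *Let $\mu$ be given by (1.1), with $f\in C^2(\mathbb T)$ positive. Let $n\to\infty$ along a sequence for which $e^{int_j}\to\zeta_j$, $j=1,\dots,m$. Then exactly one ripple pair $(B,H)$ for $\mu$ satisfies (5.2) for all $j$. With this pair, and with $\sigma_{j,n}$ given by (1.2),*

$$\int\Big|\,x_n(t)-\sum_{j=1}^m\eta_jG_{\sigma_{j,n}}(t-t_j)-f(t)\,U\big(B(e^{it}),nt\big)^2\,\Big|\,dt\to0$$

*along the whole sequence.*

**Proof.** By Proposition 4.4 and Lemma 5.3, every subsequence has a further subsequence along which the formula holds, with some ripple pair satisfying (5.2). It is therefore enough to prove uniqueness.

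Let $(B,H)$ and $(B^*,H^*)$ be two such pairs, and put $\Psi=(B-B^*)(H-H^*)$. This function is essentially bounded on compact sets free of lines. Near $t_j$, (4.4) gives

$$|\Psi|\le C\big(1+|H-H^*|^2/(t-t_j)^2\big),$$

which is integrable by (5.2). Since $\Omega\Psi\in\mathcal H^1$ and $\Omega$ is outer, Smirnov's theorem yields $\Psi\in\mathcal H^1$. As $\Psi(0)=0$,

$$0=\int\operatorname{Re}\Psi=\int f\,\operatorname{Re}\big[(B-B^*)(\alpha(B)-\alpha(B^*))\big].$$

By Lemma 4.1(a), $B=B^*$, and then $H=H^*$. □

**Corollary 5.5** *Let $\mu=f\,dt+\eta\delta_0$, with $f\in C^2(\mathbb T)$ positive and $\eta>0$. Define $b$ by (1.4) and $\vartheta$ by (5.1), and let $\sigma_n^2=24\pi f(0)/(\eta n^3)$. Then, in $L_1(\mathbb T)$ as $n\to\infty$,*

$$x_n(t)=\eta\,G_{\sigma_n}(t)+f(t)\,U\big(b(t),\,(n+1)t+\pi+\vartheta(t)\big)^2+o(1).$$

**Proof.** Here $\zeta_1=1$, so (5.2) forces $\xi=-1$ in Lemma 5.1. Since $BH>0$ on the circle, $\arg B=-\arg H=-(\pi+t+\vartheta(t))$. Insert this in Theorem 5.4. □

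**Remarks.** 1) First order perturbation in (4.1) gives $U(b,\theta)=1+2b\cos\theta+O(b^2)$ and $r(b)\sim2b$ for small $b>0$. So as $\eta\to0$, the limiting ripple in Corollary 5.5 is nearly sinusoidal at a fixed $t\ne0$, with amplitude

$$2f(t)\,r(b(t))\sim\frac1{\sqrt8}\,\sqrt{\frac{f(t)}{f(0)}}\cdot\frac{\eta}{2\pi|\sin(t/2)|}.$$

The last factor is the amplitude of the side lobes in the $n$th Fourier sum of $\eta\delta_0$. In white noise, the Fisher estimate of a weak line thus leaks like the untapered Fourier sum, reduced only by the factor $\sqrt8$.

2) For several lines, Theorem 5.4 characterizes $B$ but does not give it in closed form. Its modulus is given by (4.3), once the $m-1$ free parameters in $\lambda$ are known. These are fixed implicitly by the limits $\zeta_j$.

3) We have used exact Fourier coefficients and a strictly positive background. Sample autocovariances, singular continuous spectra and the programs with tolerance of [13] are not treated here.

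## Conclusion

We have determined the asymptotic form in $L_1$ of the Fisher best entropy estimate, computed from exact coefficients, for finitely many lines on a positive $C^2$ background. The lines appear as normal peaks of width of order $n^{-3/2}$ (Theorem 3.3). The background is multiplied by a squared Mathieu function of frequency $n$ (Theorem 5.4, Corollary 5.5). A single line of any positive mass therefore destroys, on every arc, the convergence which [5, 13] establish for smooth spectra (Corollary 4.5).
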